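\documentclass{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{mathptmx}
\usepackage[utf8]{inputenc}
\usepackage{tikz}

\newtheorem{observation}{Observation}
\DeclareMathOperator{\dem}{dem}

\begin{document}

\title{Two Thirds of the Cut Bound Is Asymptotically Optimal\\
  for Undirected Two-Commodity Splittable Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two-Commodity Splittable Flow and the Cut Bound}
\institute{}
\maketitle

\begin{abstract}
  Eisenschmidt and Haus route two commodities in an undirected graph on
  $k_1$ and $k_2$ paths with a total flow of half the cut bound for
  equally sized chunks. With twice as many paths they reach the whole
  bound. We determine how far these guarantees can be improved. Let
  $K=k_1+k_2$, and let $Kc$ be the cut bound. For all $k_1,k_2$ we
  construct a planar graph in which $N$ paths of arbitrary values carry
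  at most $\min\{N,K,\max\{k_1,k_2,(K+N)/3\}\}\cdot c$. We show that in
  every undirected graph this amount, less at most $2c$, can be routed
  on $N$ paths of values $c$ and $c/2$, in time polynomial in $K$ and
  the size of the graph. In particular, the fraction of the cut bound
  that a $(k_1,k_2)$-splittable flow can always carry in total tends to
  $2/3$ as $K$ grows. For concurrent flow with demand ratio $k_1/k_2$
  and path values restricted to $c$ and $c/2$, the worst-case fraction
  tends to $(\sqrt5-1)/2$ as both $k_i$ grow. The main tool is a
  version of Hu's two-commodity theorem in which prescribed parts of
  both commodities are routed integrally.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study the splittable flow problem of Baier, K\"ohler and
Skutella~\cite{bks} for two commodities, in the setting of Eisenschmidt
and Haus~\cite{eh}. Throughout, $G=(V,E)$ is an undirected graph with
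positive integer capacities $u_e$. Commodity $i\in\{1,2\}$ has a source
$s_i$ and a sink $t_i\ne s_i$ in the same component. We are given
positive integers $k_1,k_2$ and put $K=k_1+k_2$. As in~\cite{eh},
polynomial time means polynomial in $K$ and the size of $G$.

\begin{definition}[splittable flow]
  An \emph{$(n_1,n_2)$-splittable flow} consists, for $i=1,2$, of at
  most $n_i$ paths from $s_i$ to $t_i$, not necessarily distinct. The
  paths have positive values, and the values of the paths through any
  edge $e$ add up to at most $u_e$. The \emph{total flow} is the sum of
  all values. The flow is \emph{bi-uniform} if paths of the same
  commodity have equal values, and \emph{totally uniform} if all paths
  do.
\end{definition}

\begin{definition}[cut bound]
  Given demands $(d_1,d_2)$ and $X\subseteq V$, let $\dem(X)$ be the sum
  of the $d_i$ for which $X$ contains exactly one of $s_i,t_i$. The
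  \emph{cut condition for $(d_1,d_2)$} requires every cut $\delta(X)$ to
  have capacity at least $\dem(X)$. Let $c=c_{k_1,k_2}(G)$ be the largest
  $x>0$ such that the capacities $\lfloor u_e/x\rfloor$ satisfy the cut
  condition for $(k_1,k_2)$. We call $Kc$ the \emph{cut bound}.
\end{definition}

The number $c$ is the minimum cut value of~\cite{eh}, and it can be
computed in polynomial time~\cite[Lemma~4]{eh}. It bounds the path value
of a totally uniform flow with exactly $k_i$ paths for commodity $i$. For
one commodity the analogous bound is always attained~\cite{bks}. For two
commodities, Eisenschmidt and Haus obtain total flow $Kc$ on
$(2k_1,2k_2)$ paths from Hu's theorem~\cite{hu}. Discarding half of the
paths leaves $Kc/2$ on $(k_1,k_2)$ paths~\cite[Lemma~2 and
Theorem~1]{eh}. They show that the doubling is needed for $k_1=k_2=1$,
and that it is \textsc{NP}-hard to improve the factor $1/2$ with totally
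uniform flows.

This leaves open what the cut bound guarantees when the $k_i$ are large
and the paths may have different values. We answer this question up to
an additive term $2c$. Put
\begin{equation}
  \label{eq:phi}
  \Phi(N)=\min\Bigl\{N,\;K,\;\max\bigl\{k_1,\,k_2,\,\tfrac13(K+N)\bigr\}\Bigr\}.
\end{equation}
For all $k_1,k_2$ there is a graph in which no flow on $N$ paths exceeds
$\Phi(N)c$ (Lemma~\ref{lem:wall}), and in every graph we can route
$(\Phi(N)-2)c$ on $N$ paths (Theorem~\ref{thm:total}). For $N=K$ the
latter is possible with at most $k_i$ paths for commodity~$i$. Thus the
guarantee $Kc/2$ rises to $(2K/3-2)c$, and $2/3$ cannot be replaced by
a larger constant. Section~\ref{sec:concurrent} treats the values of the
two commodities separately. All our guarantees are measured against the
cut bound. They are not approximation ratios for the nonuniform optimum,
which can exceed that bound.

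Earlier work on the integrality of two-commodity flows gives parity
conditions under which nothing is lost~\cite{rw,rajagopalan}. Without
such conditions, deciding whether an integral flow exists is
\textsc{NP}-hard~\cite{eis}. Integral flow--cut gaps, measured by
congestion, are studied in~\cite{csw}. In directed graphs the gap for two
commodities can be $2$ even with arbitrarily many paths; the topologies
in which this happens are characterized in~\cite{dsw}. Our positive
results rest on Theorem~\ref{thm:hu}, which deletes paths while keeping
most of the cut condition. Its closest relatives known to us are the
theorems of Okamura~\cite{okamura} and Mader~\cite{mader} on deleting a
path while keeping most of the global edge-connectivity.

We begin with the example. Like the grid of Garg, Vazirani and
Yannakakis~\cite{gvy}, it uses planarity and vertices of degree three to
force paths onto a common edge. Here, however, a path can escape through
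a terminal of the other commodity, and we have to account for these
detours at arbitrary path values.

\begin{example}
  Take a grid with $k_1$ rows and $k_2$ columns. Replace each grid point
  by a $4$-cycle with a left, a top, a right and a bottom vertex, in
  this cyclic order. Join the right vertex of each cycle to the left
  vertex of the next cycle in its row, and the bottom vertex to the top
  vertex of the next cycle in its column. Join $s_1$ to the left
  vertices of the first column and $t_1$ to the right vertices of the
  last column. Join $s_2$ to the top vertices of the first row and $t_2$
  to the bottom vertices of the last row. All capacities are $1$. We call
  this graph $W=W(k_1,k_2)$; see Figure~\ref{fig:wall}.

  Each row contains two $s_1$--$t_1$-paths, one through its top vertices
  and one through its bottom vertices. Each column similarly contains
  two $s_2$--$t_2$-paths. Giving each of these paths the value $1/2$
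  loads every edge with exactly $1$. Hence the cut condition for
  $(k_1,k_2)$ holds, and $c_{k_1,k_2}(W)=1$.
\end{example}

\begin{figure}
  \centering
  \begin{tikzpicture}[scale=1.05]
    \foreach \x in {1,2,3} \foreach \y in {1,2}
      \draw (\x-.3,\y)--(\x,\y+.3)--(\x+.3,\y)--(\x,\y-.3)--cycle;
    \foreach \y in {1,2} {
      \draw (-.2,1.5)--(.7,\y) (3.3,\y)--(4.2,1.5);
      \draw (1.3,\y)--(1.7,\y) (2.3,\y)--(2.7,\y);}
    \foreach \x in {1,2,3}
      \draw (2,3)--(\x,2.3) (\x,1.7)--(\x,1.3) (\x,.7)--(2,0);
    \fill (-.2,1.5) circle (1.6pt) node[left] {$s_1$};
    \fill (4.2,1.5) circle (1.6pt) node[right] {$t_1$};
    \fill (2,3) circle (1.6pt) node[above] {$s_2$};
    \fill (2,0) circle (1.6pt) node[below] {$t_2$};
  \end{tikzpicture}
  \caption{The graph $W(2,3)$. All edges have capacity $1$.}
  \label{fig:wall}
\end{figure}

Let $E_i$ be the set of the $2k_i$ edges of $W$ at $s_i$ and $t_i$. Call
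a path of either commodity \emph{direct} if it avoids both terminals of
the other commodity, and \emph{indirect} otherwise.

\begin{observation}
  \label{obs:wall}
  In $W$ the following hold.
  \begin{enumerate}
  \item[(a)] A direct path of commodity $1$ and a direct path of
    commodity $2$ share an edge.
  \item[(b)] A path of commodity $i$ uses two edges of $E_i$. An
    indirect path uses at least two edges of each of $E_1$ and $E_2$.
  \item[(c)] If some commodity uses no direct path, then the total flow
    is at most $\max\{k_1,k_2\}$.
  \end{enumerate}
\end{observation}

For (a), note that $W$ is planar with $s_1,s_2,t_1,t_2$ on the outer face
in this order. The two paths therefore meet in a vertex. This vertex is
not a terminal, so it has degree three and each path uses two of its
edges. Part (b) is immediate. In (c), if commodity $2$ uses no direct
path, then every path uses at least two of the $2k_1$ edges of $E_1$. The
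other case is symmetric.

\begin{lemma}
  \label{lem:wall}
  Every two-commodity flow in $W(k_1,k_2)$ on at most $N$ paths has total
  flow at most $\Phi(N)$.
\end{lemma}

\begin{proof}
  Let $F$ be the total flow. The unit capacities give $F\le N$, and the
  degrees of the sources give $F\le K$. Let $\rho$ be the largest value
  of a direct path, or $0$ if there is none. By symmetry we may assume
  that, if $\rho>0$, this value is attained by commodity $1$. Put
  \[
    \beta=\min\{\tfrac13,\,1-\rho\},\qquad w_1=1-2\beta,\qquad w_2=\beta .
  \]
  The \emph{excess} of a path of value $x$ is $\max\{x-\beta,0\}$. Every
  path has excess at most $1-\beta=w_1+w_2$. Since $\rho\le1-\beta$, a
  direct path has excess at most $1-2\beta$. This equals $w_1$, and it
  also equals $w_2$ if $\beta=1/3$. If $\beta<1/3$, then a direct path
  of commodity $2$ has value at most $1-\rho=\beta$ by
  Observation~\ref{obs:wall}(a), so its excess is $0$. In all cases a
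  direct path of commodity $i$ has excess at most $w_i$.

  Let a direct path of commodity $i$ charge its excess to each of its
  two edges in $E_i$. Let an indirect path choose two of its edges in
  $E_i$, for both $i=1$ and $i=2$, and charge the fraction
  $w_i/(1-\beta)$ of its excess to each of them. The charges add up to
  twice the total excess.

  We claim that an edge of $E_i$ receives at most $w_i$. A single charge
  is at most $w_i$ by the bounds above. If two or more paths of positive
  excess use the edge, then their excesses add up to at most $1-2\beta$,
  because their values add up to at most $1$. This proves the claim
  unless $i=2$ and $\beta<1/3$. In that case only indirect paths
  contribute, and they contribute at most
  $(1-2\beta)w_2/(1-\beta)\le w_2$.

  The total excess is thus at most $w_1k_1+w_2k_2$, and
  \[
    F\le\beta N+(1-2\beta)k_1+\beta k_2
     =(1-3\beta)\,k_1+3\beta\cdot\frac{K+N}{3}.
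  \]
  The right-hand side is a convex combination of $k_1$ and $(K+N)/3$.
\qed\end{proof}

\begin{corollary}
  \label{cor:wall}
  For every $k\ge1$, a $(k,k)$-splittable flow in $W(k,k)$ carries at
  most $2/3$ of the cut bound, and a bi-uniform one carries at most
  $1/2$ of it. For all $k_1,k_2$, a flow in $W(k_1,k_2)$ that attains the
  cut bound has at least $2K$ paths.
\end{corollary}

\begin{proof}
  Only the bi-uniform case is not covered by Lemma~\ref{lem:wall}. If
  both commodities use a direct path, then their path values $x,y$
  satisfy $x+y\le1$, so the total flow is at most $k$. Otherwise
  Observation~\ref{obs:wall}(c) gives the same bound.
\qed\end{proof}

\section{Splittable flows with two chunk sizes}
\label{sec:two-sizes}

By Corollary~\ref{cor:wall}, a guarantee above $1/2$ requires different
path values within a commodity. We will show that two values are enough
to match Lemma~\ref{lem:wall}.

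\begin{definition}[two-size flow]
  A splittable flow is a \emph{two-size flow} if each of its paths has
  value $c$ or $c/2$, where $c=c_{k_1,k_2}(G)$.
\end{definition}

We first work in multigraphs with unit capacities in which no edge joins
a vertex to itself. Deleting a path means deleting its edges. A
\emph{trail} is a walk without repeated edges; it contains a path with
the same ends. If two terminals coincide, a path between them has no
edges. We use Hu's theorem in the following form.

\begin{proposition}[Hu~\cite{hu}, see also {\cite[Chapter~71]{schrijver}}]
  \label{prop:hu}
  If a multigraph satisfies the cut condition for nonnegative integers
  $(d_1,d_2)$, then it has $2d_1$ paths from $s_1$ to $t_1$ and $2d_2$
  paths from $s_2$ to $t_2$, not necessarily distinct, such that each
  edge lies on at most two of them. They can be found in polynomial
  time.
\end{proposition}

We want to set aside some edge-disjoint paths before applying
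Proposition~\ref{prop:hu}. They must be chosen with care: in $W$, after
one direct path of commodity $1$ is deleted, all of commodity $2$ has to
pass through $s_1$ or $t_1$. We will assemble the paths from pieces that
join terminals of different commodities. The pieces come from a lemma
about a single commodity.

\begin{definition}[links and loops]
  Let $S,T$ be distinct vertices of a multigraph $H$. Among the nonempty
  trails with no inner vertex in $\{S,T\}$, those from $S$ to $T$ are
  \emph{links}, those from $S$ to $S$ are \emph{loops at $S$}, and those
  from $T$ to $T$ are \emph{loops at $T$}. We write $\lambda(H)$ for the
  maximum number of edge-disjoint links.
\end{definition}

The proof of the next lemma reroutes one family of trails along initial
segments of another. This technique is known from Conforti, Hassin and
Ravi~\cite{chr}, and the cyclic exchange at the end resembles a rotation
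in a stable matching.

\begin{lemma}
  \label{lem:loop}
  Let $\mathcal P$ be a family of edge-disjoint links and loops at $S$
  that covers all edges at $S$ and contains at least one loop. Then some
  loop $P\in\mathcal P$ satisfies
  \[
    \lambda(H-E(P))\ge\min\{\lambda(H)-1,\ \deg(S)-2\}.
  \]
\end{lemma}

\begin{proof}
  For an edge $e$ at $S$, let $A_e$ be the member of $\mathcal P$
  containing $e$, traversed so that it starts at $S$ with $e$. Each loop
  occurs as $A_e$ for two edges $e$, once in each direction. For any
  link with first edge $e$, define its \emph{head} as its longest common
  initial segment with $A_e$, and its \emph{tail} as the rest. A tail
  contains no edge at $S$.

  Choose a family $\mathcal Q$ of $\lambda(H)$ edge-disjoint links whose
  tails have as few edges as possible in total. We call these edges
  \emph{tail edges}. Let $Q_e$ be the member of $\mathcal Q$ starting
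  with $e$, if there is one. Call an edge $e$ at $S$ \emph{blocked} if
  $A_e$ contains a tail edge.

  Let $e$ be blocked, let $g$ be the first tail edge on $A_e$, and let
  $B_e$ be the part of $A_e$ before $g$. Define $\pi(e)$ by
  $g\in Q_{\pi(e)}$. We have
  \begin{equation}
    \label{eq:free}
    \text{an edge of $B_e$ that is used by $\mathcal Q$ lies in the head of $Q_e$.}
  \end{equation}
  Indeed, such an edge is not a tail edge, so it lies in the head of
  some $Q_f$, and hence on $A_f$. If $f\ne e$, then $A_f$ is the reverse
  of $A_e$. The head of $Q_f$ would then contain the tail edge $g$,
  which is impossible.

  Define a link $R_e$ as follows. Start with $B_e$. If $A_e$ and
  $Q_{\pi(e)}$ traverse $g$ in the same direction, traverse $g$;
  otherwise omit it. Then follow the part of $Q_{\pi(e)}$ after $g$.
  Thus $R_e$ consists of $B_e$ and a final segment of the tail of
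  $Q_{\pi(e)}$. Its own tail lies within the part after $g$, so it is
  strictly shorter than the tail of $Q_{\pi(e)}$. We derive three facts.
  \begin{enumerate}
  \item[(a)] \emph{If $e$ is blocked, then $Q_e$ exists.} Otherwise,
    by~\eqref{eq:free}, we could replace $Q_{\pi(e)}$ by $R_e$ and
    reduce the number of tail edges.
  \item[(b)] \emph{If $e$ is not blocked and $A_e$ is a link, then $Q_e$
      exists and has an empty tail.} No member of $\mathcal Q$ other
    than $Q_e$ shares an edge with $A_e$. If $Q_e$ did not exist, we
    could add $A_e$ to $\mathcal Q$. If $Q_e$ had a nonempty tail, we
    could replace it by $A_e$.
  \item[(c)] \emph{If $e$ is not blocked and $A_e$ is a loop with last
      edge $f$, then no member of $\mathcal Q$ other than $Q_e$ and
      $Q_f$ shares an edge with $A_e$.} This holds because a shared edge
    lies in a head.
  \end{enumerate}

  Suppose that $\lambda(H)<\deg(S)$. Choose $e$ such that $Q_e$ does not
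  exist. By (a) it is not blocked, and by (b) the trail $A_e$ is a loop.
  By (c), deleting this loop destroys at most one member of $\mathcal Q$,
  as required.

  Now suppose that $\lambda(H)=\deg(S)$. If some loop of $\mathcal P$
  contains no tail edge, then by (c) its deletion leaves at least
  $\deg(S)-2$ members of $\mathcal Q$, as required. Assume therefore
  that every loop contains a tail edge. Then blocked edges exist.
  Moreover, if $e$ is blocked, then so is $\pi(e)$. This is our
  assumption if $A_{\pi(e)}$ is a loop. If $A_{\pi(e)}$ is a link, it
  follows from (b), because $Q_{\pi(e)}$ has a nonempty tail.

  Hence $\pi$ permutes some nonempty set $Z$ of blocked edges. Replace
  the links $Q_e$, $e\in Z$, by the links $R_e$, $e\in Z$. The tail
  segments used by the new links come from distinct removed links.
  By~\eqref{eq:free}, the segments $B_e$ avoid all tails and all
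  retained links. The $B_e$ are also pairwise edge-disjoint: if two of
  them lie on the same loop, they start from its opposite ends and are
  separated by a tail edge. So we again have $\lambda(H)$ edge-disjoint
  links, and their tails have fewer edges in total. This contradicts the
  choice of $\mathcal Q$.
\qed\end{proof}

As in the proof of Hu's theorem by Sakarovitch~\cite{sakarovitch}, we
next consider two single-commodity flows, one from $\{s_1,t_2\}$ to
$\{t_1,s_2\}$ and one from $\{s_1,s_2\}$ to $\{t_1,t_2\}$. The first
supplies the family $\mathcal P$. Lemma~\ref{lem:loop} then limits the
damage done to the second.

\begin{lemma}
  \label{lem:peel}
  Let $H$ satisfy the cut condition for nonnegative integers
  $(d_1,d_2)$, and let $p\ge0$ be an integer. In polynomial time one can
  find an integer $q$ with $0\le q\le p$, together with $q$ paths from
  $s_1$ to $s_2$ and $q$ paths from $t_1$ to $t_2$, all edge-disjoint,
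  whose deletion leaves a graph $H'$ with one of the following
  properties.
  \begin{enumerate}
  \item[(i)] $H'$ contains $d_1-q$ paths from $s_1$ to $t_1$ and $d_2-q$
    paths from $s_2$ to $t_2$, all edge-disjoint. These paths are found
    as well.
  \item[(ii)] $q=p<\min\{d_1,d_2\}$, and $H'$ satisfies the cut condition
    both for $(d_1-p-1,\,d_2-p)$ and for $(d_1-p,\,d_2-p-1)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Put $D=d_1+d_2$. For $i=1,2$ add new vertices $s_i'$ and $t_i'$, joined
  to $s_i$ and $t_i$, respectively, by $d_i$ parallel edges. A cut
  separating $s_i'$ from $t_i'$ separates $s_i$ from $t_i$ or contains
  one of these two bundles. By the cut condition,
  \begin{equation}
    \label{eq:both}
    \text{a cut separating $s_1'$ from $t_1'$ and $s_2'$ from $t_2'$ has at least $D$ edges.}
  \end{equation}
  Menger's theorem gives $D$ edge-disjoint paths from $\{s_1',t_2'\}$ to
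  $\{t_1',s_2'\}$. Their first and last edges exhaust the $2D$ new
  edges, so no new vertex is an inner vertex of a path. Let $r$ be the
  number of these paths that join $s_1'$ to $s_2'$. Counting edges at
  the new vertices shows that $d_i-r$ paths join $s_i'$ to $t_i'$ for
  $i=1,2$, and that $r$ paths join $t_1'$ to $t_2'$. If $r\le p$, we
  remove the new edges and obtain (i) with $q=r$.

  Let $r>p$, so that $p<\min\{d_1,d_2\}$. Identify $s_1',s_2'$ to a
  vertex $S$ and $t_1',t_2'$ to a vertex $T$. Our paths become $r$ loops
  at $S$, $r$ loops at $T$ and $D-2r$ links, and they cover all edges at
  $S$ and $T$. By~\eqref{eq:both} we have $\lambda=\deg(S)=\deg(T)=D$.

  We perform $p$ rounds, each deleting one of the loops at $S$ and one
  of the loops at $T$. Suppose that before a round
  \[
    \deg(S)=\deg(T)=m\qquad\text{and}\qquad\lambda\ge m-1 .
  \]
  Apply Lemma~\ref{lem:loop} to our links and the remaining loops at
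  $S$. After deleting the loop it provides, $\lambda\ge m-2$. Then apply
  it with $S$ and $T$ exchanged. After the second deletion,
  $\lambda\ge\min\{m-3,m-2\}=m-3$, and both degrees are $m-2$. So the
  displayed property holds again with $m-2$ in place of $m$. In each
  step a suitable loop can be found by one maximum flow computation per
  candidate.

  The deleted loops give $p$ paths from $s_1$ to $s_2$ and $p$ paths from
  $t_1$ to $t_2$ in $H$. At the end $\lambda\ge D-2p-1$, so every cut of
  $H'$ separating $\{s_1,s_2\}$ from $\{t_1,t_2\}$ has at least $D-2p-1$
  edges.

  For the other cuts we use the surviving members of our original
  family. They give edge-disjoint paths in $H'$: there are $d_i-r$
  between $s_i$ and $t_i$, and $r-p$ for each of the pairs
  $\{s_1,s_2\}$ and $\{t_1,t_2\}$. A cut separating the terminals of
  commodity $i$ but not those of the other commodity separates one of
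  these two pairs. It therefore has at least $(d_i-r)+(r-p)=d_i-p$
  edges. A cut separating $\{s_1,t_2\}$ from $\{t_1,s_2\}$ is crossed by
  all $D-2p$ surviving paths. This proves (ii).
\qed\end{proof}

Two applications of Lemma~\ref{lem:peel} give the result we need. Each
path set aside, whichever commodity it serves, costs one unit of both
demands in the cut condition. One further unit of each demand is lost
overall.

\begin{theorem}
  \label{thm:hu}
  Let an undirected multigraph $H$ with unit capacities satisfy the cut
  condition for $(k_1,k_2)$. Let $a_1,a_2\ge0$ be even integers with
  $a:=a_1+a_2<\min\{k_1,k_2\}$. Then one can find in polynomial time
  $a_1$ paths from $s_1$ to $t_1$ and $a_2$ paths from $s_2$ to $t_2$,
  all edge-disjoint, whose deletion leaves a graph satisfying the cut
  condition for $(k_1-a-1,\,k_2-a-1)$.
\end{theorem}

\begin{proof}
  Put $p=a/2$ and $\ell_i=k_i-1$, so that $\ell_i\ge a$. Apply
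  Lemma~\ref{lem:peel} with demands $(k_1,k_2)$. It gives $q_1\le p$
  pairs, each consisting of an $s_1$--$s_2$-path and a
  $t_1$--$t_2$-path. If the outcome is (i), put $q_2=0$. If it is (ii),
  apply the lemma to the remaining graph with demands $(k_1-p-1,k_2-p)$,
  the same $p$, and the names of $s_2$ and $t_2$ exchanged. This gives
  $q_2\le p$ pairs, each consisting of an $s_1$--$t_2$-path and a
  $t_1$--$s_2$-path. In both cases $q_2\le q_1\le p$.

  One pair of each kind together form a closed trail through
  $s_1,s_2,t_1,t_2$ in this order. It can be split into two
  $s_1$--$t_1$-trails or, alternatively, into two $s_2$--$t_2$-trails.
  We form $q_2$ such closed trails, and $r:=q_1-q_2$ pairs of the first
  kind are left over.

  If both applications have outcome (ii), then $q_2=p$ and the remaining
  graph satisfies the cut condition for $(\ell_1-a,\ell_2-a)$. We give
  $a_i/2$ of the closed trails to commodity $i$ and are done.

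  Otherwise the last application has outcome (i). The remaining graph
  then contains at least $\ell_i-q_1-q_2$ paths of commodity $i$ for
  $i=1,2$, all edge-disjoint, and we keep exactly that many. Choose even
  numbers $b_i$ with $0\le b_i\le a_i$ and $b_1+b_2=2q_2$, and give
  $b_i/2$ of the closed trails to commodity $i$. The two commodities now
  have $\ell_1-a_2+\sigma_1$ and $\ell_2-a_1+\sigma_2$ trails, where
  \[
    \sigma_1=a_2-b_2-r,\qquad \sigma_2=a_1-b_1-r .
  \]
  We have $\sigma_i\ge-r$ and $\sigma_1+\sigma_2=2(p-q_1)\ge0$. A
  leftover pair extends an $s_2$--$t_2$-trail to an $s_1$--$t_1$-trail,
  and it can equally be used in the other direction. If some $\sigma_i$
  is negative, we use $-\sigma_i\le r$ leftover pairs to transfer
  $-\sigma_i$ trails to commodity $i$. The other commodity has at least
  this surplus.

  We thus obtain edge-disjoint trails, at least $\ell_1-a_2$ for
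  commodity $1$ and at least $\ell_2-a_1$ for commodity $2$. Set aside
  $a_i$ of them for commodity $i$. The others certify the cut condition
  for $(\ell_1-a,\ell_2-a)$.

  In either case, shortening the selected trails to paths only returns
  edges to the remaining graph.
\qed\end{proof}

We now return to the capacitated graph $G$. Let $H$ be the multigraph
with $\min\{\lfloor u_e/c\rfloor,K\}$ copies of each edge $e$. It has
polynomial size and satisfies the cut condition for $(k_1,k_2)$. Any flow
in $H$, multiplied by $c$, is feasible in $G$. Applying
Proposition~\ref{prop:hu} to the graph left by Theorem~\ref{thm:hu}
gives the following.

\begin{corollary}
  \label{cor:mixed}
  For $a_1,a_2,a$ as in Theorem~\ref{thm:hu}, one can compute in
  polynomial time a flow in $G$ in which commodity $i$ has $a_i$ paths of
  value $c$ and $2(k_i-a-1)$ paths of value $c/2$. For integers
  $n_i\ge a_i$, discarding surplus paths of value $c/2$ leaves an
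  $(n_1,n_2)$-splittable two-size flow whose commodities have the values
  \begin{equation}
    \label{eq:values}
    \min\Bigl\{\frac{n_1+a_1}{2},\,k_1-a_2-1\Bigr\}\,c
    \qquad\text{and}\qquad
    \min\Bigl\{\frac{n_2+a_2}{2},\,k_2-a_1-1\Bigr\}\,c .
  \end{equation}
\end{corollary}

It follows that $W$ is the worst graph for every choice of the
parameters, up to two chunks.

\begin{theorem}
  \label{thm:total}
  Let $G$ be an undirected capacitated graph, let $k_1,k_2\ge1$, and let
  $c=c_{k_1,k_2}(G)$. The following can be computed in polynomial time.
  \begin{enumerate}
  \item[(a)] For any integer $N\ge1$, a two-size flow on at most $N$
    paths altogether, with total flow at least $(\Phi(N)-2)c$.
  \item[(b)] A $(k_1,k_2)$-splittable two-size flow with total flow at
    least
    \[
      (\Phi(K)-2)c=\bigl(\max\{k_1,k_2,\tfrac23K\}-2\bigr)c .
    \]
  \end{enumerate}
  For $G=W(k_1,k_2)$, no flow with the same restriction on the number of
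  paths exceeds these bounds by more than $2c$, whatever its path values.
\end{theorem}

\begin{proof}
  The last statement is Lemma~\ref{lem:wall}. Assume $k_1\ge k_2$. By
  Menger's theorem, $H$ has $k_1$ edge-disjoint $s_1$--$t_1$-paths.

  (a) If $\Phi(N)\le k_1$, use $\min\{N,k_1\}$ of these paths with value
  $c$. Otherwise $N>k_1$ and $(K+N)/3\ge\Phi(N)>k_1$. Since $\Phi$ is
  constant for $N\ge2K$, we may assume $N\le2K$. Then
  \[
    \alpha:=K-\frac{K+N}{3}=\frac{2K-N}{3}
  \]
  satisfies $0\le\alpha<k_2$. Let $a_1$ be the largest even integer not
  exceeding $\alpha$, and let $a_2=0$. From the flow of
  Corollary~\ref{cor:mixed}, keep the $a_1<N$ paths of value $c$ and as
  many of the $2(K-2a_1-2)$ other paths as $N$ permits. As
  $(N+\alpha)/2=K-\alpha=(K+N)/3$, the total flow divided by $c$ is
  \[
    \min\Bigl\{\frac{N+a_1}{2},\,K-a_1-2\Bigr\}\ge\frac{K+N}{3}-2 .
  \]

  (b) If $k_1\ge2k_2$, then $\Phi(K)=k_1$ and commodity $1$ alone
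  suffices. Otherwise $\Phi(K)=2K/3$. The numbers $\alpha_i=2K/3-k_i$
  are then positive, and their sum is $K/3<k_2$. Let $a_i$ be the
  largest even integer not exceeding $\alpha_i$, and let $n_i=k_i$. Since
  \[
    \frac{k_i+\alpha_i}{2}=k_1-\alpha_2=k_2-\alpha_1=\frac K3,
  \]
  both values in~\eqref{eq:values} are at least $(K/3-1)c$.
\qed\end{proof}

Part (b) does not conflict with the hardness result of~\cite{eh}, which
requires the computed flow to be totally uniform.

\section{Concurrent flow with two chunk sizes}
\label{sec:concurrent}

The flows of Theorem~\ref{thm:total} may neglect one commodity. For
two-size flows we can describe, up to an additive constant, all pairs of
values that the cut bound guarantees. The numbers of paths may be
arbitrary.

\begin{definition}[admissible values]
  Let $n_1,n_2\ge0$ be integers. A pair $(F_1,F_2)$ of real numbers with
  $0\le F_i\le\min\{k_i,n_i\}$ is \emph{admissible} if it satisfies
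  \begin{equation}
    \label{eq:A}
    F_1+F_2\le\max\{k_1,k_2\}
  \end{equation}
  or both of the inequalities
  \begin{equation}
    \label{eq:B}
    2F_1+F_2\le n_1+k_2,\qquad F_1+2F_2\le n_2+k_1 .
  \end{equation}
\end{definition}

\begin{theorem}
  \label{thm:region}
  Let $G$ be an undirected capacitated graph and $c=c_{k_1,k_2}(G)$. For
  every admissible pair $(F_1,F_2)$ there is an $(n_1,n_2)$-splittable
  two-size flow in which commodity $i$ has value at least $(F_i-2)c$ for
  $i=1,2$. For rational $F_i$ it can be computed in polynomial time.
  Conversely, the values of the two commodities in any
  $(n_1,n_2)$-splittable two-size flow in $W(k_1,k_2)$ form an admissible
  pair.
\end{theorem}

\begin{proof}
  Assume $k_1\ge k_2$, and suppose first that~\eqref{eq:A} holds. Let
  $a_1=0$, and let $a_2$ be the largest even integer strictly below
  $F_2$, or $0$ if $F_2=0$. Then $F_2-2\le a_2\le F_2\le n_2$ and
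  $a_2<k_2$. Theorem~\ref{thm:hu} gives $a_2$ edge-disjoint paths of
  commodity $2$ in $H$. By Menger's theorem the remaining graph has
  $k_1-a_2-1\ge F_1-1$ edge-disjoint paths of commodity $1$. Keep as many
  of the latter as $n_1$ permits, and give all paths the value $c$.

  Next suppose that~\eqref{eq:A} fails, so that~\eqref{eq:B} holds. Put
  $\alpha_i=\max\{2F_i-n_i,0\}$, which is at most $n_i$.
  From~\eqref{eq:B} and $F_i\le k_i$ we get
  \[
    \alpha_1\le k_2-F_2,\qquad\alpha_2\le k_1-F_1 .
  \]
  Hence $\alpha_1+\alpha_2\le K-F_1-F_2<k_2$. Let $a_i$ be the largest
  even integer not exceeding $\alpha_i$. Then Corollary~\ref{cor:mixed}
  applies, and the values in~\eqref{eq:values} are at least $(F_1-1)c$
  and $(F_2-1)c$.

  For the converse, consider an $(n_1,n_2)$-splittable flow in $W$ with
  path values $1$ and $1/2$, and let $F_i$ be the value of commodity $i$.
  Clearly $F_i\le\min\{k_i,n_i\}$. Suppose that~\eqref{eq:A} fails. By
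  Observation~\ref{obs:wall}(c), both commodities use a direct path. By
  Observation~\ref{obs:wall}(a), every path of value $1$ is therefore
  indirect. Let $m$ be the number of such paths of commodity $1$. Then
  $2F_1\le n_1+m$. The load on $E_2$ is at least $2F_2+2m$, so
  $F_2+m\le k_2$. Adding these two inequalities gives the first part
  of~\eqref{eq:B}, and the second follows by symmetry.
\qed\end{proof}

We finally specialize to $n_i=k_i$ and the demand ratio $k_1/k_2$, which
is the concurrent setting of~\cite{eh}.

\begin{corollary}
  Let $k_1\ge k_2$, and put
  \[
    \mu=\max\Bigl\{\frac{k_1}{k_1+k_2},\ \frac{k_1+k_2}{2k_1+k_2}\Bigr\}.
  \]
  In every undirected capacitated graph one can compute in polynomial
  time a $(k_1,k_2)$-splittable two-size flow in which commodity $i$ has
  value at least $(\mu k_i-2)c$ for $i=1,2$. In $W(k_1,k_2)$ no
  $(k_1,k_2)$-splittable two-size flow has value greater than $\mu k_ic$
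  for both $i$. The infimum of $\mu$ is $(\sqrt5-1)/2$, and it is
  approached when $k_2,k_1$ are large consecutive Fibonacci numbers.
\end{corollary}

\begin{proof}
  For $n_i=k_i$, the pair $(\nu k_1,\nu k_2)$ satisfies~\eqref{eq:A}
  exactly when $\nu\le k_1/K$, and~\eqref{eq:B} exactly when
  $\nu\le K/(2k_1+k_2)$. Both conditions are preserved when the $F_i$
  decrease, so Theorem~\ref{thm:region} gives the first two claims. With
  $x=k_1/K$ we have $\mu=\max\{x,1/(1+x)\}$. This is smallest when
  $x(1+x)=1$, that is, at $x=(\sqrt5-1)/2$.
\qed\end{proof}

For $k_1=k_2$ we have $\mu=2/3$, which by Corollary~\ref{cor:wall} is
optimal even for arbitrary path values. For $k_1\ne k_2$ we have shown
that $\mu$ is optimal only among two-size flows. The best concurrent
guarantee with arbitrary path values remains open in that case.

\end{document}
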